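# Notes on the limits of triad based existence conditions in the Heuristic Rating Estimation approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The arithmetic Heuristic Rating Estimation (HRE) approach rates $k$ unknown concepts with the help of reference concepts whose values are given. Kułakowski proved that a positive solution exists if the worst triad is not too inconsistent for the number of references. This article asks how far that theorem can be improved by using all the triads of unknown concepts. The comparisons are complete and reciprocal, and are not confined to a fixed scale.

Suppose that $r$ references suffice, where $r_0\le r\le k$ and $r_0$ is an absolute constant. In the worst case, the best condition that knows the inconsistency of every triad demands of order $k\sqrt r$ references, up to a power of $\ln r$. The best condition that treats the triads symmetrically, as the usual triad based indices do, demands of order $\min\{kr^3,(kr)^{3/2}\}$. The latter estimate is sharp up to a power of $\ln r$, and up to a constant when $r\le k^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Both upper bounds come from explicit conditions. Finally, the triad inconsistencies decide the existence of a solution exactly when $k\le4$.

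## 1 Introduction

Pairwise comparisons (PC) turn judgments about pairs of concepts into a ranking. The quality of the judgments is usually measured either by the principal eigenvalue of the PC matrix, following Saaty [1], or by inspecting triads. Koczkodaj's index [2] takes the worst triad. The index of Peláez and Lamata [3] and the geometric consistency index (see [4]) average over all triads.

In the HRE approach [5], inconsistency also decides whether a ranking exists. Kułakowski [6] showed that the HRE equations have a unique positive solution when Koczkodaj's index is below a threshold, which grows with the number of references. Szybowski, Kułakowski and Mazurek [7] recently gave an optimal threshold in terms of Saaty's index. Their condition requires the principal eigenvalue, and it leaves open how much can be certified from triad inconsistencies, as in [6].

Several links between the two kinds of measure are known. For three concepts each determines the other [8]. In general, the eigenvalue can be bounded from above using the worst triad [9], and from below using a sum over triads [10]. Simulations show a very strong correlation between Saaty's index and triad averages [11]. Comparing two matrices triad by triad underlies the dominance principle of [12].

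This article gives lower bounds that apply to *every* existence condition built from triad inconsistencies, whatever index or threshold it uses, together with conditions that match or nearly match them. Section 3 constructs two matrices that agree in the inconsistency of each individual triad, although one needs a bounded number of references and the other needs $\Omega(k)$. Section 4 treats conditions that ignore where the triads are located. For $r_0\le r\le k^{1/3}$, the best of these demands $\Theta(kr^3)$ references in the worst case when $r$ suffice.

## 2 Preliminaries

### 2.1 Pairwise comparisons method

Throughout, $M=[m_{ij}]$ is a positive $k\times k$ matrix, $k\ge3$, which is *reciprocal*: $m_{ji}=1/m_{ij}$. A *triad* is a set of three indices. Its *value* and its *inconsistency* are
$$\tau_{ijl}=\max\{m_{ij}m_{jl}m_{li},\ m_{il}m_{lj}m_{ji}\},\qquad \kappa_{ijl}=1-1/\tau_{ijl}.$$
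If an index is repeated, the formula gives $\tau_{ijl}=1$. Koczkodaj's index is $\mathcal K(M)=\max\kappa_{ijl}$. The determinant of a triad, used in [3], is
$$d_{ijl}=\tau_{ijl}+\tau_{ijl}^{-1}-2=\frac{\kappa_{ijl}^2}{1-\kappa_{ijl}}.$$

**Definition 1.** Two $k\times k$ reciprocal matrices are *twins* if every triad has the same inconsistency in both. The *profile* of a matrix is the multiset of its $\binom k3$ triad inconsistencies.

The three triad based indices mentioned in the Introduction are functions of the profile.

### 2.2 Heuristic Rating Estimation approach

Let there be $k$ unknown concepts and $r\ge1$ references, and put $n=k+r$. The matrix $M$ holds the comparisons among the unknown concepts. It is called $\widetilde M$ in [6], where it is observed that only this block matters for the existence theorem. HRE requires each unknown value to be the arithmetic mean of its $n-1$ estimates obtained from the other concepts. This gives
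$$A\mu=b,\qquad A=\frac{nI-M}{n-1},\tag{1}$$
where the strictly positive vector $b$ collects the terms that involve references.

Let $\rho$ denote the spectral radius. The next lemma is standard M-matrix theory. Its hypothesis is the one used in [7, Theorem 14].

**Lemma 1.** *System (1) has a strictly positive solution if and only if $\rho(M)<k+r$. The solution is then unique.*

*Proof.* If $\rho(M)<n$, the Neumann series shows that $A^{-1}$ exists and is positive. Conversely, multiply (1) by a positive left Perron vector $y^T$. This gives $(n-\rho(M))y^T\mu=(n-1)y^Tb>0$. ∎

Let $\nu(M)$ be the least integer greater than $\rho(M)-k$. It is the number of references that $M$ really needs.

**Definition 2.** An *existence condition* is a property of pairs $(M,R)$, with $R$ a positive integer, that implies $\nu(M)\le R$. It is a *triad condition* if it does not distinguish twins. It is a *profile condition* if it does not distinguish matrices with the same profile. Put
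$$G(k,r)=\max\{\nu(M'):\ M'\text{ is a twin of some }M\text{ with }\nu(M)\le r\},$$
$$F(k,r)=\max\{\nu(M'):\ M'\text{ has the profile of some }M\text{ with }\nu(M)\le r\}.$$

A triad condition that accepts $(M,R)$ must accept every twin of $M$. Conversely, "every twin of $M$ has $\nu\le R$" is itself a triad condition. Hence $G(k,r)$ is the least $R$ with which some triad condition accepts all the matrices that need at most $r$ references. The number $F(k,r)$ has the same meaning for profile conditions.

### 2.3 Positive matrices

The *weight* of a closed walk is the product of the entries along it. A *rescaling* $M\mapsto D^{-1}MD$, with $D$ positive and diagonal, preserves reciprocity, the spectrum and all these weights. The following consequences of the Perron theorem [13] hold for every positive $k\times k$ matrix $X$.

* **(P1)** If $x>0$ and $Xx\le\lambda x$, then $\rho(X)\le\lambda$. If the inequality is strict in every row, then $\rho(X)<\lambda$.
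* **(P2)** A closed walk of length $p$ has weight at most $\rho(X)^p$.
* **(P3)** If for all $p$ every simple cycle of length $p$ has weight at most $\gamma^p$, then $\rho(X)\le k\gamma$.

For (P3), note that $\operatorname{tr}X^N\le(k\gamma)^N$ for all $N$.

For any index $v$, the matrix $[m_{vi}m_{ij}m_{jv}]_{i,j}$ is a rescaling of $M$. So $\mathcal K(M')=\mathcal K(M)$ implies
$$\rho(M')\le k\max\tau_{ijl}\le k\rho(M)^3.\tag{2}$$
In particular, $F$ and $G$ are finite. Below, $\mathbf 1$ is the all-ones vector, $J=\mathbf 1\mathbf 1^T$, and $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 2.** *Let $\nu(M)\le r\le k$. Rescale $M$ by its Perron vector, so that every row sums to $\rho=\rho(M)$. Define $H=[h_{ij}]$ by $h_{ij}=m_{ij}$ if $m_{ij}\ge2$, and $h_{ij}=0$ otherwise. Then*
$$k\le\rho<2k,\qquad M\le2J+H,\qquad \sum_{i,j}h_{ij}\le4kr .$$

*Proof.* Summing the rows gives Saaty's identity [1],
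$$k(\rho-k)=\sum_{i<j}(m_{ij}+m_{ji}-2).$$
All terms are nonnegative, $\rho-k<r$, and $x+x^{-1}-2\ge x/4$ for $x\ge2$. ∎

**Lemma 3.** *Suppose that a nonnegative vector $z$ satisfies $\sum_i z_i<r$ and*
$$\frac1k\sum_{j:\,m_{ij}>1}m_{ij}(1+z_j)\le z_i\quad\text{for every }i.\tag{3}$$
*Then $\nu(M)\le r$.*

*Proof.* Entry $i$ of $M(\mathbf 1+z)$ is at most $k+\sum_jz_j+kz_i<(k+r)(1+z_i)$. Apply (P1). ∎

## 3 Triad based conditions for the existence of a solution

For indices $v,i,j,l$, not necessarily distinct, let $\tau_1,\dots,\tau_4$ denote $\tau_{ijl},\tau_{vij},\tau_{vjl},\tau_{vil}$. Put
$$Q(v,i,j,l)=\prod_{s=1}^4\left(\tau_s^{1/2}+\tau_s^{-1/2}\right)-\sum_{s=1}^4\left(\tau_s+\tau_s^{-1}\right)-2 .$$
Twins have the same $Q$.

**Theorem 1.** *(a) The inequality*
$$\max_i\ \sum_{j,l=1}^k\Big(\prod_{v=1}^kQ(v,i,j,l)\Big)^{1/k}<(k+R)^2\tag{4}$$
*is a triad condition. If $\nu(M)\le r\le k$, it holds for $R=\lfloor75k\sqrt r\rfloor$.*

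*(b) There are absolute constants $c>0$ and $r_0$ such that, for $r_0\le r\le k$,*
$$\frac{c\,k\sqrt r}{(\ln r)^{3/2}}\le G(k,r)\le75k\sqrt r .$$

The proof uses two lemmas. The first shows that triad inconsistencies control closed walks of length four.

**Lemma 4.** *$Q(v,i,j,l)=\sum m_{va}m_{ab}m_{bc}m_{cv}$, where $(a,b,c)$ runs over the six orderings of $(i,j,l)$.*

*Proof.* Put
$$t_1=m_{ij}m_{jl}m_{li},\quad t_2=m_{vj}m_{ji}m_{iv},\quad t_3=m_{vl}m_{lj}m_{jv},\quad t_4=m_{vi}m_{il}m_{lv}.$$
Then $t_s=\tau_s^{\pm1}$ and $t_1t_2t_3t_4=1$. The six terms in the statement are the six products $t_st_{s'}$ with $s<s'$. Finally,
$$\prod_s(t_s^{1/2}+t_s^{-1/2})=\prod_s(1+t_s)=2+\sum_s(t_s+t_s^{-1})+\sum_{s<s'}t_st_{s'} .\qquad∎$$

The second lemma produces twins whose long walks behave differently. Take a set $Z=\{a_1,\dots,a_q,b_1,\dots,b_q\}$ of concepts with two linear orders:
$$a_q\prec\dots\prec a_1\prec b_q\prec\dots\prec b_1,\qquad a_1\prec' b_1\prec' a_2\prec' b_2\prec'\dots\prec' a_q\prec' b_q .$$
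Fix $\alpha\ge\beta>1$. A pair in $Z$ has *strength* $\alpha$ if the two orders agree on it, and $\beta$ otherwise. The orders agree exactly on the pairs $\{a_i,b_j\}$ with $i\le j$. Let $m_{xy}$ be the strength of $\{x,y\}$ when $x\prec y$, and let $m'_{xy}$ be this strength when $x\prec'y$.

**Lemma 5.** *Extend these entries to reciprocal matrices $M,M'$ that agree on all pairs not contained in $Z$. Suppose that, for each $v\notin Z$, the entry $m_{vx}$ is the same for all $x\in Z$. Then $M$ and $M'$ are twins.*

*Proof.* A triad with at most one member in $Z$ has identical entries in both matrices. If a triad has exactly two members in $Z$, its value in both matrices is the strength of that pair.

Now let $x\prec y\prec u$ lie in $Z$, and consider $m_{xy}m_{yu}/m_{xu}$. There are two types of pairs, according to whether the orders agree. If $\{x,y\}$ and $\{y,u\}$ have the same type, then so does $\{x,u\}$, by transitivity. Otherwise $m_{xu}$ cancels one factor of the numerator. In both cases the value of the triad is the strength of the type that occurs an odd number of times among its three pairs. The same description applies to $M'$. ∎

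Changing a block that looks uniform from outside is a familiar device in the study of matrices with equal principal minors [14]. There the block is transposed, which preserves the spectrum. Here only the pairs of one type are reversed.

*Proof of Theorem 1(a).* Let $g_i=(\prod_vm_{iv})^{1/k}$. By Lemma 4,
$$\frac{m_{ij}m_{jl}g_l}{g_i}=\Big(\prod_vm_{vi}m_{ij}m_{jl}m_{lv}\Big)^{1/k}\le\Big(\prod_vQ(v,i,j,l)\Big)^{1/k}.$$
Thus (4) gives $M^2g<(k+R)^2g$, and $\rho(M)<k+R$ by (P1).

Now let $\nu(M)\le r\le k$, and rescale as in Lemma 2. The matrix $P=M/\rho$ is row stochastic. Put $f_p=\mathbf 1^TP^p$ and $\eta=\mathbf 1^TH/k$. Lemma 2 gives $f_1\le2f_0+\eta$, and hence
$$f_{p+1}\le2f_p+\eta P^p .$$
The entries of $\eta P^p$ are nonnegative and sum to at most $4r$. Therefore the entries of $f_1,f_2,f_3$ are at most $6r$, $16r$ and $36r$ respectively.

By Lemma 4,
$$Q(v,i,j,l)\le(m_{iv}+m_{jv}+m_{lv})\sum_{(a,b,c)}m_{va}m_{ab}m_{bc}.$$
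Take the geometric mean over $v$, and bound the geometric mean of each of the two factors by its arithmetic mean. The first factor gives $3\rho/k$. Then sum over $j$ and $l$. Since $i$ occupies each of the positions $a,b,c$ in two orderings,
$$\sum_{j,l}\Big(\prod_vQ(v,i,j,l)\Big)^{1/k}\le\frac{3\rho}{k^2}\cdot2\rho^3(f_1+f_2+f_3)_i\le\frac{348\,r\rho^4}{k^2}<(75k)^2r .$$
This proves (a), and also the upper bound in (b). ∎

*Proof of the lower bound in Theorem 1(b).* Put
$$q=\lceil\ln r\rceil,\qquad\alpha=\frac{kr}{8q^2},\qquad\beta=\frac k{4q},\qquad w=\frac kr .$$
Take $r_0$ large enough that $q\ge2$ and $r\ge6q$. Then $\alpha\ge\beta>1$ and $2q+2\le k$.

Add to $Z$ two concepts $p_1,p_2$. In both matrices set the entries $(x,p_1)$, $(p_1,p_2)$ and $(p_2,x)$ equal to $w$, for all $x\in Z$. All comparisons involving the other $k-2q-2$ concepts equal $1$. By Lemma 5, $M$ and $M'$ are twins.

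Apply Lemma 3 to $M$. Set $z=\zeta:=r/(2q)\ge3$ on the $a_i$, set $z=1$ on the $b_i$, $p_1$ and $p_2$, and set $z=0$ elsewhere. The sum of the entries is $r/2+q+2<r$. The left side of (3) is at most

* $2/r\le1$ in row $p_1$;
* $(3q+r/2)/r\le1$ in row $p_2$;
* $1/2+2/r\le1$ in each row $b_i$;
* $(1+\zeta)/4+\zeta/2+2/r\le\zeta$ in each row $a_i$.

It is zero in the remaining rows. Hence $\nu(M)\le r$.

In $M'$, consider the cycle $a_1,b_1,\dots,a_q,b_q,p_1,p_2$, of length $2q+2$. Put $\Lambda=\sqrt{\alpha\beta}=k\sqrt{r/(32q^3)}$. Since $\alpha\ge\Lambda$ and $w/\Lambda\ge r^{-3/2}$, the weight of this cycle is
$$\alpha^q\beta^{q-1}w^3\ge\Lambda^{2q+2}r^{-9/2}.$$
By (P2) and $q\ge\ln r$, we get $\rho(M')\ge e^{-9/4}\Lambda$. For large $r_0$ this is at least $2k$. Thus $\nu(M')>\rho(M')-k\ge e^{-9/4}\Lambda/2$. ∎

The loss already occurs for a small number of concepts.

**Theorem 2.** *For $k\le4$ the profile determines $\nu(M)$. For fixed $k\ge5$ and $r\to\infty$, with constants depending on $k$,*
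$$G(k,r)=\Theta\big(r^{2-3/k}\big)\ \text{ if $k$ is odd},\qquad G(k,r)=\Omega\big(r^{2-3/(k-1)}\big)\ \text{ if $k$ is even}.$$
*In particular, a necessary and sufficient triad condition exists if and only if $k\le4$.*

*Proof.* We have
$$\operatorname{tr}M=k,\quad\operatorname{tr}M^2=k^2,\quad\operatorname{tr}M^3=k^3+3\sum_{i<j<l}d_{ijl},\quad\operatorname{tr}M^4=\tfrac16\sum_{v,i,j,l}Q(v,i,j,l).$$
For $k\le4$ the last sum depends only on the profile. Indeed, the quadruples with a repeated index contribute a constant plus the same function of each triad. A quadruple of distinct indices contributes a symmetric function of all four triads. Newton's identities now determine the spectrum.

For the lower bounds, put $q=\lfloor(k-1)/2\rfloor$, $t=(k+r)/k$, $\alpha=t^3$ and $\beta=t$. Apply Lemma 5 with all remaining comparisons equal to $1$. Rescale $M$ by the vector equal to $t$ on the $a_i$, to $1/t$ on the $b_i$, and to $1$ elsewhere. Every entry becomes $1$, $t$ or $1/t$, and the diagonal is $1$. So $\rho(M)<kt=k+r$.

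In $M'$, the cycle through $a_1,b_1,\dots,a_q,b_q$ and one outside concept has weight $t^{4q-1}$. Therefore $\rho(M')\ge t^{2-3/(2q+1)}$, which gives both lower bounds.

For the upper bound, let $M,M'$ be any twins and put $\rho=\rho(M)$. Take a simple cycle $i_1,\dots,i_p$ of $M'$ with $p\ge3$ and weight $\omega$. Subscripts are read modulo $p$. By reciprocity,
$$\omega^{2p}=\prod_{s,u=1}^p m'_{i_si_{s+1}}\,m'_{i_{s+1}i_u}\,m'_{i_ui_{u+1}}\,m'_{i_{u+1}i_s}.$$
A factor with $u=s$ equals $1$. A factor with $u=s\pm1$ is at most a triad value, hence at most $\rho^3$. Every other factor is at most a value of $Q$, hence at most $6\rho^4$, by Lemma 4 and (P2) applied to $M$. Thus
$$\omega^2\le\rho^6(6\rho^4)^{p-3},\qquad\text{so}\qquad\omega^{1/p}\le\sqrt6\,\rho^{2-3/k}.$$
Cycles of length one or two have weight $1$. By (P3), $\rho(M')\le\sqrt6\,k\rho^{2-3/k}$. ∎

**Example.** Taking $q=2$, $\alpha=9$ and $\beta=3$ gives twins on Saaty's scale:
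$$M=\begin{bmatrix}1&9&\frac13&9&1\\ \frac19&1&\frac13&\frac13&1\\3&3&1&9&1\\ \frac19&3&\frac19&1&1\\1&1&1&1&1\end{bmatrix},\qquad M'=\begin{bmatrix}1&9&3&9&1\\ \frac19&1&3&3&1\\ \frac13&\frac13&1&9&1\\ \frac19&\frac13&\frac19&1&1\\1&1&1&1&1\end{bmatrix}.$$
Their Perron vectors are $(3^{3/5},3^{-4/5},3^{4/5},3^{-3/5},1)^T$ and $(3,1,1,\frac13,1)^T$. The last rows give $\rho(M)=6.2739\ldots$ and $\rho(M')=19/3$.

Replace each concept by three identical copies. The resulting $15\times15$ matrices are twins with spectral radii $18.82\ldots$ and $19$. With four references, the first HRE system has a positive solution and the second has no solution at all.

**Remark 1.** The lower bounds of this section also apply to conditions that inspect the triads containing references. Give all references the value $1$, and let all their comparisons equal $1$. By Lemma 5, the full comparison matrices are then twins.

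## 4 Profile based conditions for the existence of a solution

Let us denote
$$\Phi=\min\{kr^3,(kr)^{3/2}\},\qquad L=\frac{\ln k}{1+\ln(k/r)}.$$
For $3\le r\le k$ we have $1\le L\le\ln r$. If $r\le k^{1-\varepsilon}$, then $L\le1/\varepsilon$.

**Theorem 3.** *(a) The inequality*
$$\sum_{i<j<l}\min\Big\{1,\frac{d_{ijl}^2}{2R^2}\Big\}<\frac k3\tag{5}$$
*is a profile condition. If $\nu(M)\le r\le k$, it holds for every $R\ge160\,\Phi$.*

*(b) There are absolute constants $c>0$ and $r_0$ such that, for $r_0\le r\le k$,*
$$c\,\Phi/L^3\le F(k,r)\le\lceil160\,\Phi\rceil .$$

*Proof of (a).* Assume (5). Each triad contains three indices, so for some $v$ the terms of the triads containing $v$ sum to less than $1$. None of these terms is truncated. Hence $\sum_{i<j}d_{vij}^2<2R^2$.

The rescaling $B=[m_{vi}m_{ij}m_{jv}]$ has symmetric part $J+N$, where $N=[d_{vij}/2]$ and $\|N\|_F<R$. For a Perron vector $x$ of $B$ with Euclidean norm $1$,
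$$\rho(M)=x^TBx=x^T(J+N)x<k+R .$$

Now let $\nu(M)\le r\le k$ and $R\ge C\Phi$, where $C=160$. In particular $R\ge Ckr$. Rescale as in Lemma 2. The rows of $H$ sum to at most $2k$, so
$$\sum_{i,j}h_{ij}^2\le8k^2r,\qquad\sum_{i,j,l}h_{ij}h_{jl}\le8k^2r .$$
Orient each triad as a cycle of weight $\tau\ge1$. Since $d\le\tau$, its term in (5) is at most $(\tau/R)^\theta$ for every $0<\theta\le2$. Call an arc *heavy* if its entry is at least $2$, and group the triads by the number of heavy arcs.

*No heavy arc.* Here $\tau\le8$. With $\theta=2$, the contribution is at most $64k^3/(6R^2)\le11k/C^2$.

*One heavy arc.* Here $\sum\tau^2\le16k\sum h_{ij}^2\le128k^3r$. The contribution is at most $128k/C^2$.

*Two heavy arcs.* Here $\sum\tau\le2\sum h_{ij}h_{jl}\le16k^2r$. With $\theta=1$, the contribution is at most $16k/C$.

*Three heavy arcs.* Put $E=[\sqrt{h_{ij}}]$. Then
$$\sum\tau^{1/2}\le\tfrac13\operatorname{tr}E^3\le\tfrac13\|E\|_F^3\le\tfrac83(kr)^{3/2}.$$
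Also, since $(xyu)^{2/3}\le(xy+yu+ux)/3$,
$$\sum\tau^{2/3}\le\tfrac13\sum h_{ij}h_{jl}\le\tfrac83k^2r .$$
Use $\theta=1/2$ if $\Phi=kr^3$, and $\theta=2/3$ otherwise. In both cases the contribution is at most $8k/(3\sqrt C)$.

The four contributions add up to less than $0.32k$. This proves (a), and also the upper bound in (b). ∎

*Proof of the lower bound in (b).* The matrix $M'$ will contain a cycle with entries $W^3$. Such a cycle forms very inconsistent triads with every concept outside it. The matrix $M$ will reproduce these triads by cyclic triples, which need only the cube roots of the corresponding entries.

**Step 1: blocks.** Assemble a $k\times k$ matrix from disjoint reciprocal diagonal blocks, with all other entries equal to $1$. Record its profile as a formal sum of symbols $[\tau]$, with the convention $[1]=0$. No information is lost, because the total number of triads is fixed.

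An inconsistent triad has at least two members in one block. Hence the profile is the sum, over the blocks $X$, of
$$\Pi(X)=\sum_{\text{triads of }X}[\tau]+(k-|X|)\sum_{\text{pairs of }X}[\max\{x_{ij},x_{ji}\}],$$
where $|X|$ is the order of $X$.

A *triangle* with sides $a,b,c$ and entry $w\ge1$ is a block made of three groups of these sizes. Comparisons inside a group equal $1$. The entry from each group to the cyclically next group is $w$. The *volume* of the triangle is $abc$. Its *split* consists of three separate blocks, namely copies of its three principal submatrices on two groups. We have
$$\Pi(\text{triangle})=abc\,[w^3]+(ab+bc+ca)(k-a-b-c)[w],$$
while the block on groups of sizes $a,b$ contributes $ab(k-a-b)[w]$. Writing $D(w)=[w^3]-3[w]$, we obtain
$$\Pi(\text{triangle})-\Pi(\text{split})=abc\,D(w).\tag{6}$$

For $q\ge3$ and $U>1$, let $S$ be the $q\times q$ reciprocal matrix with
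$$S_{ij}=U^{1-2(j-i)/q}\qquad(i<j).\tag{7}$$
It is a rescaling of the matrix $FPC(U,q)$ of Koczkodaj and Szwarc [10]. Every triad of $S$ has value $U$. Put $W=U^{1-2/q}$. All entries on the cycle $1,2,\dots,q$ equal $W$, and each $w_{ij}=\max\{S_{ij},S_{ji}\}$ lies in $[1,W]$. If $S^{(3)}$ denotes the entrywise cube of $S$, then
$$\Pi(S^{(3)})-3\Pi(S)=\binom q3D(U)+(k-q)\sum_{i<j}D(w_{ij}).\tag{8}$$

Choose the following triangles:

* $\binom q3$ triangles with sides $1,1,1$ and entry $U$ (the *first kind*);
* for each pair $i<j$, triangles with entry $w_{ij}$ and total volume $k-q$ (the *second kind*).

Let the blocks of $M$ be these triangles and three copies of $S$. Let the blocks of $M'$ be the splits of these triangles and one copy of $S^{(3)}$. Provided that the blocks fit into $k$ concepts, (6) and (8) show that $M$ and $M'$ have exactly the same profile. By (P2), $\rho(M')\ge W^3$.

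**Step 2: parameters.** Put
$$q=2+\lceil4L\rceil,\quad s=\min\Big\{\lfloor k^{1/3}\rfloor,\big\lceil5q\sqrt{k/r}\,\big\rceil\Big\},\quad W=\frac{rs}{72q^2},\quad U=W^{q/(q-2)}.$$
Since $6\le q\le7L\le7\ln r$, we may choose $r_0$ so that $r\ge q^6$. Then
$$5q\le s\le6q\sqrt{k/r},\qquad 1<W\le\frac{\sqrt{kr}}{12q},\qquad2sW\le k .$$
Moreover, $W^{2/(q-2)}\le k^{1/(2L)}=\sqrt{ek/r}$, so $U\le k/2$.

Write $k-q=u_3s^3+u_2s^2+u_1s+u_0$ with nonnegative integers $u_i$ and $u_0,u_1,u_2<s$. For each pair $i<j$, use $u_3$ triangles with sides $(s,s,s)$, and one each with sides $(s,s,u_2)$, $(s,u_1,1)$ and $(u_0,1,1)$. Omit those of volume zero. This makes at most $k/s^3+3\le4k/s^3$ triangles per pair.

The triangles of the second kind therefore occupy at most $6q^2k/s^2$ concepts. Those of the first kind occupy at most $q^3/2$. Splitting doubles these numbers. In either matrix the blocks occupy at most
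$$12q^2k/s^2+q^3+3q\le\tfrac{12}{25}k+2q^3<k$$
concepts, so they fit.

**Step 3: $M$ needs at most $r$ references.** Set $z=1$ on the triangles of the first kind. Set $z=2sW/k\le1$ on the other blocks of $M$, and $z=0$ elsewhere.

In a triangle of the first kind, (3) follows from $2U\le k$. In any other block, a row has at most $s$ entries greater than $1$, each at most $W$, so (3) holds again. Finally, using $3q\le q^2k/s^2$,
$$\sum_iz_i\le\frac{7q^2k}{s^2}\cdot\frac{2sW}k+\frac{q^3}2=\frac{14r}{72}+\frac{q^3}2<r .$$
By Lemma 3, $\nu(M)\le r$.

**Step 4: $M'$ needs many references.** The choice of $s$ gives, for an absolute $c_1>0$,
$$W^3\ge c_1\min\{kr^3/q^6,\ (kr)^{3/2}/q^3\}.$$
If $r\le\sqrt k$, then $q\le10$. If $r>\sqrt k$, then $kr^3/(kr)^{3/2}\ge\sqrt r\ge q^3$. In both cases $W^3\ge c_2\Phi/q^3$ for an absolute $c_2>0$.

Also $\Phi/q^3\ge kr^{3/2}/\sqrt r=kr$, so $W^3\ge2k$ when $r_0$ is large. Therefore
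$$\nu(M')>W^3-k\ge W^3/2\ge c\,\Phi/L^3 .\qquad∎$$

**Remark 2.** Condition (5) covers every case with $k\ge3$ covered by [6, Theorem 2]. Put $T=1/(1-\mathcal K(M))$. With $R$ references, the hypothesis of that theorem reads
$$k+R-1>T+(k-2)T^2 .$$
It implies $R>(k-1)(T-1)\ge(k-1)d_{ijl}$ for every triad. The sum in (5) is then at most $\binom k3/(2(k-1)^2)<k/3$.

**Remark 3.** A condition that uses only $\mathcal K(M)$ loses more. For large $k$, let the only block of $M$ be a triangle with sides $1,1,1$ and entry $k/5$. Lemma 3, with $z=1/4$ on this block, gives $\nu(M)=1$. The largest triad value is $T=(k/5)^3$, so the theorem of [6] asks for order $k^7$ references.

The matrix (7) with $q=k$ and $U=T$ has the same Koczkodaj index. Its rows all sum to
$$1+\sum_{j=1}^{k-1}T^{1-2j/k}\ge\lfloor k/\ln T\rfloor\,T/e^2 .$$
Hence any condition based on $\mathcal K$ alone must ask for $\Omega(k^4/\ln k)$ references for $M$. By (2), such a condition need not ask for more than $8k^4$ when $\nu(M)\le k$.

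The three levels of information are compared in Table 1.

| Information used by the condition | Lower bound | Upper bound |
|---|---|---|
| Koczkodaj's index | $k^4/\ln k$ | $k^4$ |
| The profile | $\min\{kr^3,(kr)^{3/2}\}/L^3$ | $\min\{kr^3,(kr)^{3/2}\}$ |
| Every $\kappa_{ijl}$ with its position | $k\sqrt r/(\ln r)^{3/2}$ | $k\sqrt r$ |

**Table 1.** The number of references that the best condition demands in the worst case when $r$ suffice, for $r_0\le r\le k$. Absolute constants are omitted.

## 5 Summary

The existence theorem of [6] can be strengthened considerably by replacing the worst triad with the truncated sum (5). For $r_0\le r\le k^{1-\varepsilon}$, no symmetric function of the triad inconsistencies improves on its worst case by more than a factor depending on $\varepsilon$. Knowing where each triad lies helps further, but from five unknown concepts onwards even this does not decide whether a solution exists.

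The asymptotic lower bounds use judgments that grow with $k$ or $r$, and the constant $r_0$ is large and has not been optimised. The Example shows that twins can differ in solvability on Saaty's scale as well. The logarithmic gaps in Table 1 and the exact exponent in Theorem 2 for even $k$ are not settled here.

## References

1. T. L. Saaty. A scaling method for priorities in hierarchical structures. *J. Math. Psychol.* 15 (1977), 234–281.
2. W. W. Koczkodaj. A new definition of consistency of pairwise comparisons. *Math. Comput. Model.* 18(7) (1993), 79–84.
3. J. I. Peláez, M. T. Lamata. A new measure of consistency for positive reciprocal matrices. *Comput. Math. Appl.* 46 (2003), 1839–1845.
4. M. Brunelli, A. Critch, M. Fedrizzi. A note on the proportionality between some consistency indices in the AHP. arXiv:1203.6431.
5. K. Kułakowski. Heuristic Rating Estimation approach to the pairwise comparisons method. *Fund. Inform.* 133 (2014), 367–386.
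6. K. Kułakowski. Notes on the existence of solutions in the pairwise comparisons method using the Heuristic Rating Estimation approach. arXiv:1402.4064. Journal version: *Ann. Math. Artif. Intell.* 77 (2016), 105–121.
7. J. Szybowski, K. Kułakowski, J. Mazurek. Sufficient conditions for a Heuristic Rating Estimation Method application. arXiv:2605.08991.
8. S. Bozóki, T. Rapcsák. On Saaty's and Koczkodaj's inconsistencies of pairwise comparison matrices. *J. Global Optim.* 42 (2008), 157–175.
9. K. Kułakowski. On the properties of the priority deriving procedure in the pairwise comparisons method. *Fund. Inform.* 139 (2015), 403–419.
10. W. W. Koczkodaj, R. Szwarc. On axiomatization of inconsistency indicators for pairwise comparisons. *Fund. Inform.* 132 (2014), 485–500.
11. B. Cavallo. Functional relations and Spearman correlation between consistency indices. *J. Oper. Res. Soc.* 71 (2020), 301–311.
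12. M. Brunelli, M. Fedrizzi. Inconsistency indices for pairwise comparisons and the Pareto dominance principle. *European J. Oper. Res.* 312 (2024), 273–282.
13. R. A. Horn, C. R. Johnson. *Matrix Analysis*, 2nd ed., Chapter 8. Cambridge University Press, 2013.
14. D. J. Hartfiel, R. Loewy. On matrices having equal corresponding principal minors. *Linear Algebra Appl.* 58 (1984), 147–167.
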